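# Containing Context Attacks on Linear Contextual Bandits: The Price of $k$ Infected Users

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who infects a user's device can falsify the context sent to a recommender system, but often cannot falsify the reward. We ask how much such an attacker can harm the *other* users when $k$ infected users produce a constant fraction of the traffic. Guarantees stated in terms of an attack budget are vacuous in this regime, and one infected user is enough to hijack standard algorithms. We show that honest users can nevertheless be protected. Up to a logarithmic factor, their minimax regret is $T^{1-1/(4k+3)}/\sqrt k$, which is $T^{6/7}$ for one infected user. It saturates at $T\log\log T/\log T$ for large botnets. When honest contexts are diverse, regret $O(\log^2T)$ is achievable in polynomial time for every fixed $k$, even if the attacker produces 99% of the traffic. The botnet size at which this regret becomes nearly linear is $(\tfrac12+o(1))\log T/\log\log T$. Regret $O(T^\zeta)$ remains achievable for every $\zeta>0$ when the noise distribution is unknown. No sublinear guarantee is possible if the attacker can also falsify rewards.

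## 1 Introduction

A recommender system learns from two kinds of data that are not equally trustworthy. The context, such as a browsing history, comes from the user's device. The reward, such as a purchase, is recorded by the platform. Since one model serves everybody, a few compromised devices may spoil the recommendations made to everyone else.

Online attacks on bandits were first studied for rewards [2, 3]. Garcelon et al. [1] introduced attacks on contexts, which remain an active topic [4]. They argue that intercepting all the traffic is rarely feasible, and they propose a more realistic threat: a Trojan that rewrites the context of one user. They characterize when that user's own recommendation can be changed. They leave aside the effect on regret, which depends on how often the user visits.

Most defenses bound the regret in terms of a corruption budget $C$ [5, 6, 7, 8, 9]. The first to cover contexts was [6], and the benchmark for linear contextual bandits is $\widetilde O(d\sqrt T+dC)$ [7]. A Trojan that is active on a constant fraction of the rounds has $C=\Theta(T)$, so these bounds say nothing about it. The clean-regret bounds of [10] for Huber contamination also grow linearly in $T$. Kwon et al. [11] do protect honest users, but they need reliable user identities and comparable visit frequencies. An attacker who rewrites cookies removes the first of these.

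In robust statistics, consistent estimation despite a constant fraction of outliers is known for a mean when the outliers are shifted copies of the noise [12, 13]. It is also known for some regression models with clean covariates [14, 15]. Our closest technical sources are the results on finite Gaussian mixtures in [16, 17], discussed in Section 4.

**Contribution.** We study the regret suffered by honest users when $k$ infected users display arbitrary contexts. There is no attack budget, and the learner sees no user identities. To our knowledge, no sublinear bound was known in this setting.

- We show that one infected user can steer any algorithm that is no-regret for general subgaussian noise. If that user can also falsify rewards, every algorithm has linear honest regret (Section 3).
- For attacks on contexts alone, we determine the minimax honest regret for all $k$ and $T$, up to a factor $(\log T)^{1/(4k+3)}$. With click feedback, sublinear regret is possible if and only if each visit yields at least $2k+1$ independent impressions (Section 4).
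- For diverse contexts, we obtain polylogarithmic honest regret against any share of infected traffic below one. We identify the dependence on $k$ as $k^{(2+o(1))k}$, and we give a defense that does not know the noise distribution (Section 5).

## 2 Preliminaries

There are $K\ge2$ arms with unknown parameters $\theta_a\in\mathbb R^d$. Honest contexts follow an unknown distribution $P$. The infected users have unknown true contexts $x^\dagger_1,\dots,x^\dagger_k$.

**Assumption 1.** There are $S\ge1$ and $L\ge2$ such that $\|\theta_a\|_2\le S$, $\|x\|_2\le L$ and $\langle\theta_a,x\rangle\in[0,1]$ for every arm $a$ and every true context $x$, honest or infected.

Fix $\varepsilon\in(0,1)$. Round $t$ proceeds as follows.

1. The attacker chooses $\varepsilon_t\in[0,\varepsilon]$.
2. With probability $1-\varepsilon_t$ the visitor is honest. Then $x_t\sim P$, and the displayed context is $\tilde x_t=x_t$. Otherwise the attacker chooses the visitor $x_t\in\{x_1^\dagger,\dots,x_k^\dagger\}$ and any $\tilde x_t$ of norm at most $L$.
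3. The learner sees only $\tilde x_t$ and pulls $a_t$. It observes $r_t=m_t+\eta_t$, where $m_t=\langle\theta_{a_t},x_t\rangle$.

Unless stated otherwise, $\eta_t\sim\mathcal N(0,\sigma^2)$ is drawn afresh, with $\sigma>0$. The attacker knows the instance, the learner and the entire past. The learner knows $T$, $k$, $\varepsilon$, $\sigma$ and the constants in the assumptions. The *honest regret* is
$$R_T=\mathbb E\sum_{t=1}^T\mathbf 1\{t\text{ is honest}\}\,\max_a\langle\theta_a-\theta_{a_t},x_t\rangle .$$

We write $\mathbb E_{t-1}$ for expectation given the past and $\varepsilon_t$. The constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend on the model parameters but not on $k$ or $T$.

We use two standard devices. For a polynomial $f$, let $f^\sharp(r)=\mathbb E f(r+i\sigma Z)$ with $Z\sim\mathcal N(0,1)$. Then $f^\sharp(r_t)$ is an unbiased estimate of $f(m_t)$. The *$(B,\Lambda)$-clipped mean* of $n$ numbers is their average after each is clipped to $[-b,b]$, where $b=B\sqrt{n/\Lambda}$.

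## 3 Attacks by a Single User

**Setting.** Let $k=1$, and suppose that contexts have an intercept, so $x=(1,z)$. Write $\mu_a=\langle\theta_a,x_1^\dagger\rangle$.

**Attack idea.** The attacker sets $\varepsilon_t=\varepsilon$ and displays a fresh sample from $P$ at each infected visit. The infected user's tastes are then attributed to the whole population.

**Proposition 1.** *Consider a learner that is no-regret on every unattacked instance with conditionally centered $(\sigma^2+\frac14)$-subgaussian noise. Fix an arm $a^\dagger$. Under the attack above, the learner pulls $a^\dagger$ on all but an expected $o(T)$ of the honest visits whose context lies in*
$$\mathcal X^\dagger=\Big\{x:\ \langle\theta_a-\theta_{a^\dagger},x\rangle<\tfrac{\varepsilon}{1-\varepsilon}(\mu_{a^\dagger}-\mu_a)\ \text{ for all }a\ne a^\dagger\Big\}.$$
*If $a^\dagger$ is suboptimal on a subset of $\mathcal X^\dagger$ of positive probability, then $R_T=\Omega(T)$.*

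The proof is in App. A.2. It shows that a defense must use more about the noise than a tail bound. A defense must also use the fact that rewards are genuine, as the classical argument for Huber contamination [18] shows (App. A.8).

**Proposition 2.** *If one infected user can falsify rewards as well as contexts, every learner has $R_T\ge cT$ on some instance. This holds even under Assumption 3 below.*

## 4 Defense in the Worst Case

**Setting.** We impose a small-ball condition [19] on $P$. It says that honest traffic outweighs infected traffic in every direction.

**Assumption 2.** There are $\kappa,p\in(0,1]$ such that $P\big(|\langle v,x\rangle|\ge\kappa\,\mathbb E_P|\langle v,x\rangle|\big)\ge p$ for all $v$, and $\Delta:=(1-\varepsilon)p-\varepsilon>0$.

The condition $\Delta>0$ is necessary. Take $P=p\,\delta_{e_1}+(1-p)\delta_0$, $x_1^\dagger=e_2$, $\theta_2=(\frac12,\frac12)$ and $\theta_1\in\{e_1,e_2\}$. If $\Delta\le0$, the infected user can display $e_1$ exactly as often as honest users do. The two values of $\theta_1$ then generate identical observations, although their best arms at $e_1$ differ.

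**Defense idea.** Without noise, the true parameter would misfit at most a fraction $\varepsilon$ of the rounds, and a wrong one at least $(1-\varepsilon)p$. Noise hides which rounds are misfit, but we can still estimate how many there are.

A *candidate* $\gamma=(\theta,\mu)$ guesses an arm's parameter and the mean rewards of the infected users. To test it against a challenger $\gamma'=(\theta',\mu')$, we use a polynomial that equals $0$ at $\langle\theta,x\rangle$, equals $1$ at $\langle\theta',x\rangle$, and lies in $[0,1]$ at all the guessed means. If either guess is right, each infected visit contributes between $0$ and $1$ in expectation, whatever context it displays.

> **Algorithm 1** (parameters $\ell,\tau,n,B$).
>
> Let $\mathcal G$ be the set of pairs $(\theta,\mu)$ with $\theta$ in a minimal $\frac1{LT}$-net of the ball of radius $S$ and $\mu\in\{0,\frac1T,\dots,1\}^\ell$. Let $\Lambda=\log(2KT|\mathcal G|^2)$.
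>
> For $\gamma,\gamma'\in\mathcal G$ and a context $x$, put $u=\langle\theta,x\rangle$ and $u'=\langle\theta',x\rangle$. If $|u-u'|<\tau$, let $f_x=q_x=0$. Otherwise let
> $$f_x(m)=\sin^2\frac{\pi(m-u)}{2(u'-u)},$$
> and let $q_x$ be its Hermite interpolant of degree at most $2\ell+1$ at the nodes $u,u',\mu_1,\dots,\mu_\ell,\mu'_1,\dots,\mu'_\ell$, counted with multiplicity.
>
> 1. For each arm $a$, pull $a$ for $n$ rounds. Let $Z_a(\gamma,\gamma')$ be the $(B,\Lambda)$-clipped mean of $q^\sharp_{\tilde x_t}(r_t)$ over these rounds.
> 2. Choose $(\hat\theta_a,\hat\mu_a)\in\arg\min_\gamma\max_{\gamma'}Z_a(\gamma,\gamma')$.
> 3. In all remaining rounds, pull $\arg\max_a\langle\hat\theta_a,\tilde x_t\rangle$.

Let $R^\star(T,k)$ be the infimum over learners of the supremum of $R_T$ over all attackers and all instances satisfying Assumptions 1 and 2. Define
$$k_T=\max\{k\ge1:\ k^{2k+3/2}\le T\}=\Big(\frac12+o(1)\Big)\frac{\log T}{\log\log T}.$$

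**Theorem 1.** *For all $T\ge16$ and $1\le k\le k_T$,*
$$c\,\frac{T^{1-\frac1{4k+3}}}{\sqrt k}\ \le\ R^\star(T,k)\ \le\ C\,\frac{T^{1-\frac1{4k+3}}}{\sqrt k}\,(\log T)^{\frac1{4k+3}} .$$
*For all $k>k_T$, including an unlimited number of infected users,*
$$c\,\frac{T\log\log T}{\log T}\ \le\ R^\star(T,k)\ \le\ C\,\frac{T\log\log T}{\log T}.$$
*Algorithm 1 attains the upper bounds. The lower bounds hold whenever $d\ge3$ and $p<1-7\kappa$, even for an attacker who never observes the learner.*

The proof is in App. A.3 and A.4.

**Why exploration is expensive.** Without an attacker, a learner obtains regret of order $\sqrt T$ by exploring on users for whom the arms are nearly tied. In our lower bound, one infected user makes exactly those visits uninformative. Elsewhere, the $k$ infected users jointly hide the unknown parameter from the first $2k$ moments of the reward. The learner must therefore pay constant regret for each weakly informative sample. This is why explore-then-commit is optimal here, up to the logarithmic factor.

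**Comparison with mixture estimation.** The mixing law of a fixed Gaussian mixture with $k+1$ components can be learned from $n$ i.i.d. samples at rate $n^{-1/(4k+2)}$ [16, 17]. For arbitrarily many components the rate is $\log\log n/\log n$ [17]. We take unbiased moment estimates, polynomial interpolation and moment matching from [17], and min–max selection from the testing approach to estimation [20]. In our problem there is no fixed mixture. The honest component moves with the context, and the attacker resets the weights at every context and round. The exponent $4k+3$ also includes the price of exploration.

**Click feedback.** The argument is not specific to Gaussian noise (App. A.5).

**Corollary 1.** *Suppose that each visit yields $s$ independent Bernoulli$(m_t)$ outcomes, with $k$ and $s$ fixed. Under the conditions of Theorem 1, the minimax honest regret is $\widetilde\Theta(T^{1-1/(4k+3)})$ if $s\ge2k+1$, and $\Theta(T)$ if $s\le2k$.*

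Thus three impressions per visit contain one Trojan, and two do not. The threshold agrees with the classical identifiability threshold for binomial mixtures [21].

## 5 Defense with Diverse Contexts

**Setting.** We now drop Assumption 2 and allow any $\varepsilon<1$.

**Assumption 3.** There is $\rho\ge1$ such that, for all $h>0$:

1. $P(|\langle v,x\rangle|\le h)\le\rho h$ for every unit vector $v$.
2. $P(|\langle\theta_a,x\rangle-m|\le h)\le\rho h$ for every arm $a$ and every $m\in\mathbb R$.
3. $\|\theta_a-\theta_{a'}\|_2\ge1/\rho$ for $a\ne a'$. Each arm is either optimal with probability at least $1/\rho$, or almost surely suboptimal by at least $1/\rho$.

Items 1 and 3 are the kind of conditions used for logarithmic regret without attacks [22, 23]. Item 2 says that honest users do not all value an arm equally. If $x=(1,z)$ and $z$ has a bounded density, the assumption holds with some $\rho$ for almost every choice of parameters (App. A.6).

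**Defense idea.** Counting fails when the attacker has the majority. However, the infected users have only $k$ mean rewards on each arm, whereas honest users have a continuum. Define
$$Q_\mu(m)=\prod_{j=1}^k(m-\mu_j),\qquad F_{\theta,\mu}(m,x)=(m-\langle\theta,x\rangle)\,Q_\mu(m).$$
For the true $(\theta,\mu)$, we have $F_{\theta,\mu}(m_t,\tilde x_t)=0$ on *every* pull of the arm, honest or infected. We test this identity against low-degree monomials. Describing a union of hyperplanes by a product of linear forms is the idea behind generalized PCA [24].

> **Algorithm 2** (parameter $n_0$).
>
> Let $D=2k+1$, $B=L^{D+1}(1+\sigma\sqrt{2D})^D$, $H=2^k(1+dS)$ and $\Lambda=\log\big(2KT^2(D+1)(d+1)^{D+1}\big)$. Each arm starts with all candidates $(\theta,\mu)\in[-S,S]^d\times\{0,\frac1T,\dots,1\}^k$.
>
> Epoch $e=0,1,\dots$ lasts $n_e=2^en_0$ rounds. Put $\beta_e=2B\sqrt{\Lambda/n_e}$.
>
> 1. In epoch $0$, pull uniformly random arms. In each later epoch, fix one surviving $\hat\theta_a$ per arm (or $0$ if there is none) and play greedily.
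> 2. At the end of the epoch, define a linear functional $\widehat E_{e,a}$ on polynomials of degree at most $D$ in $m$ and $D+1$ in $x$. Its value on $m^jx^\alpha$ is the $(B,\Lambda)$-clipped mean of $\mathbf 1\{a_t=a\}(m^j)^\sharp(r_t)\,\tilde x_t^\alpha$ over the epoch.
> 3. Keep a candidate of arm $a$ only if $|\widehat E_{e,a}[F_{\theta,\mu}\,g]|\le2H\beta_e$ for every monomial $g$ of degree at most $k$ in $m$ and $D$ in $x$.

For each $\mu$ the constraints are linear in $\theta$. A survivor is therefore found by solving $(T+1)^k$ linear programs, and the running time is polynomial in $(d,K,T)$ for fixed $k$.

**Theorem 2.** *Under Assumptions 1 and 3, for every $\varepsilon<1$, $k\ge1$ and $T\ge3$, Algorithm 2 with a suitable $n_0$ satisfies*
$$R_T\le C^k\,k^{2k}\log^2T,$$
*where $C$ is polynomial in $d,K,S,L,\sigma,\rho$ and $1/(1-\varepsilon)$. Conversely, let $K=2$ and $d=3$, and let $\rho$ exceed an absolute constant. For every $\varepsilon>0$, every learner has*
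$$R_T\ge c^k\min\{T,\,k^{2k}\}$$
*for some such instance and some attacker.*

The proof is in App. A.6 and A.7.

**The critical botnet size.** For $k=\lfloor\alpha\log T/\log\log T\rfloor$ with $\alpha>0$ fixed, the two bounds show that the minimax honest regret is
$$T^{\min\{2\alpha,\,1\}+o(1)}.$$
The exponent does not depend on $\varepsilon$. What limits the attacker is the number of distinct infected users, whatever fixed share of the traffic they produce.

**Unknown noise.** By Proposition 1, a learner cannot tolerate a noise law that varies arbitrarily with the user. It suffices that the law be the same for all users, even if it is unknown.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with honest contexts $x=(1,z)$ where $z$ has density at most $\rho$. Suppose that each arm's noise is drawn afresh from an unknown centered $\sigma^2$-subgaussian law that does not depend on the user. For every fixed $k$, $\varepsilon<1$ and $\zeta\in(0,1]$, there is a polynomial-time learner with $R_T=O(T^\zeta)$.*

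The proof, in App. A.9, adds the noise moments to each candidate. A wrong candidate that survives gives a triangular matrix that is close to having rank $3k$. The diagonal of that matrix contains the parameter error, which must therefore be small.

## 6 Conclusion

Context attacks and reward attacks can both hijack standard bandit algorithms, but they differ in what a defender can achieve. Falsified rewards force linear regret on honest users. Falsified contexts do not, and the remaining damage is governed by the number of infected users.

Several questions remain. Algorithm 1 takes time exponential in $d$, and Theorem 1 has a gap of $(\log T)^{1/(4k+3)}$. We do not know whether Theorem 3 can be made polylogarithmic. The results assume exactly linear rewards. The constants are not optimized, and we report no experiments.

## Broader Impact

Our results suggest that authenticating rewards, and collecting richer feedback per visit, can protect users even when contexts cannot be authenticated. The attack of Section 3 is simple and could be misused. The attacks in the lower bounds need specially placed infected users and serve to establish limits.

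## A Proofs

### A.1 Auxiliary results

The three lemmas below are standard (see [17, 25]). We include short proofs.

**Lemma 1.** *Let $\eta\sim\mathcal N(0,\sigma^2)$. Every polynomial $f$ satisfies $\mathbb Ef^\sharp(m+\eta)=f(m)$. If $f$ is monic of degree $j$ with all roots within distance $W$ of $m$, then $\|f^\sharp(m+\eta)\|_{L^2}\le(W+\sigma\sqrt{2j})^j$.*

*Proof.* The complex Gaussian $G=\eta+i\sigma Z$ is rotation invariant, so $\mathbb EG^j=0$ for $j\ge1$. This gives unbiasedness. By Jensen's inequality, the squared norm is at most $\mathbb E(W+|G|)^{2j}$. Conclude with Minkowski's inequality and $\mathbb E|G|^{2j}=(2\sigma^2)^jj!\le(2\sigma^2j)^j$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be adapted, with $\mathbb E_{t-1}Y_t^2\le B^2$. With probability at least $1-2e^{-\Lambda}$, their $(B,\Lambda)$-clipped mean is within $2B\sqrt{\Lambda/n}$ of $\frac1n\sum_t\mathbb E_{t-1}Y_t$.*

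*Proof.* Let $Y_t'$ be $Y_t$ clipped at $b=B\sqrt{n/\Lambda}$. Checking the cases $Y_t<-b$, $|Y_t|\le b$ and $Y_t>b$ gives $e^{Y_t'/b}\le1+Y_t/b+Y_t^2/b^2$. Hence $\exp\sum_t\big((Y_t'-\mathbb E_{t-1}Y_t)/b-B^2/b^2\big)$ has expectation at most $1$. By Markov's inequality, $\sum_t(Y'_t-\mathbb E_{t-1}Y_t)\le2\Lambda b$ with probability at least $1-e^{-\Lambda}$. Apply the same argument to $-Y_t$. ∎

**Lemma 3.** *Let $U,U'\in[-M,M]$ be centered, with equal moments up to order $D-1$. Let $\eta\sim\mathcal N(0,\sigma^2)$ be independent of them. Then*
$$\mathrm{KL}(U+\eta\,\|\,U'+\eta)\le4e^{3M^2/(2\sigma^2)}\frac{(M/\sigma)^{2D}}{D!}.$$

*Proof.* Rescale so that $\sigma=1$. Relative to the standard Gaussian, $U+\eta$ has density $\mathbb Ee^{rU-U^2/2}=\sum_j\mathbb E[U^j]\,\mathrm{He}_j(r)/j!$. This density is at least $e^{-M^2/2}$ by Jensen's inequality, and the same holds for $U'$. Orthogonality of the Hermite polynomials gives
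$$\mathrm{KL}\le\chi^2\le e^{M^2/2}\sum_{j\ge D}\frac{(2M^j)^2}{j!}\le4e^{3M^2/2}\frac{M^{2D}}{D!}.\qquad∎$$

**Blending attacks.** Let $w_1,\dots,w_k\ge0$ be functions of the context, with sum $w$ and $\bar w=\mathbb E_Pw\le\varepsilon$. The attacker sets $\varepsilon_t=\bar w/(1+\bar w)\le\frac12$. At an infected visit, it draws the user $j$ and the displayed context $x$ from $w_j(x)P(dx)/\bar w$.

Displayed contexts are then i.i.d. with law $(1+w)P/(1+\bar w)$. Given the displayed $x$, the visitor is honest or is user $j$ with probabilities proportional to $1$ and $w_j(x)$.

**Two-point argument.** Consider two environments, $+$ and $-$, with the same i.i.d. law of displayed contexts. The KL divergence between their histories is the expected sum of the divergences between the reward laws given $(\tilde x_t,a_t)$. If it is at most $\frac12$ before round $t$, Pinsker's inequality gives
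$$\mathbb P_+(a_t\ne1\mid\tilde x_t=x)+\mathbb P_-(a_t=1\mid\tilde x_t=x)\ge\tfrac12\quad\text{for every }x.\tag{1}$$

### A.2 Proof of Proposition 1

Displayed contexts are i.i.d. from $P$. Given $\tilde x_t=x$ and $a_t=a$, the mean $m_t$ equals $\langle\theta_a,x\rangle$ with probability $1-\varepsilon$ and $\mu_a$ otherwise. Its expectation is $\langle\bar\theta_a,x\rangle$, where $\bar\theta_a=(1-\varepsilon)\theta_a+\varepsilon\mu_ae_1$.

Since $m_t\in[0,1]$, Hoeffding's lemma shows that $r_t-\langle\bar\theta_a,x\rangle$ is conditionally centered and $(\sigma^2+\frac14)$-subgaussian. The learner therefore sees an unattacked instance with parameters $\bar\theta_a$, which satisfies Assumption 1. Its regret on that instance is $o(T)$.

The set $\mathcal X^\dagger$ is exactly where $a^\dagger$ is the unique best arm for $\bar\theta$. For any $h>0$, the expected number of rounds in which $a^\dagger$ leads by at least $h$ but is not pulled is $o(T)/h$. The probability of a lead in $(0,h)$ tends to $0$ as $h\to0$. Both claims follow. ∎

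### A.3 Proof of Theorem 1: upper bounds

We may assume that $T$ exceeds a constant independent of $k$, since smaller $T$ are absorbed into $C$. Put $D=2\ell+1$, $W=1+SL$ and $A=e(W+\sqrt2\sigma)$. Choose

- $\ell=k$ and $\lambda=\big(T/(\Lambda\sqrt D)\big)^{1/(2D+1)}$ if $k\le k_T$;
- $\ell=\lfloor k_T/2\rfloor$ and $\lambda=\sqrt D/2$ if $k>k_T$.

Then set
$$\omega=\lambda\sqrt D/A,\qquad\tau=\pi/\omega,\qquad B=2\lambda^D,\qquad n=\lceil256B^2\Lambda/\Delta^2\rceil.$$
We have $1\le\Lambda\le C\ell\log T$, so $\Lambda\sqrt D\le\sqrt T$ for large $T$. In the first case this gives $\lambda\ge T^{1/(8k_T+6)}\ge k_T^{1/4}$. Thus $\lambda\ge4$ in both cases for large $T$.

**Step 1: concentration.** We have $|f_x^{(j)}|\le\omega^j$. So the $j$-th coefficient of $q_x$ in Newton's form is at most $\omega^j/j!$ in absolute value. All nodes lie within $W$ of $m_t$. By Lemma 1 and $j!\ge(j/e)^j$, the conditional $L^2$ norm of $q^\sharp_{\tilde x_t}(r_t)$ is at most
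$$1+\sum_{j=1}^D\Big(\frac{A\omega}{\sqrt j}\Big)^j=1+\sum_{j=1}^D\lambda^j\Big(\frac Dj\Big)^{j/2}\le\sum_{j=0}^D\lambda^je^{(D-j)/2}\le2\lambda^D=B.$$
Let $\bar Z_a(\gamma,\gamma')$ be the average of $\mathbb E_{t-1}q_{\tilde x_t}(m_t)$ over the exploration rounds of arm $a$. By Lemma 2, with probability at least $1-1/T$, we have $|Z_a-\bar Z_a|\le\Delta/8$ for all $a,\gamma,\gamma'$. We work on this event.

**Step 2: interpolation error.** Fix an arm $a$. Choose $\gamma^\circ=(\theta^\circ,\mu^\circ)\in\mathcal G$ with $\|\theta^\circ-\theta_a\|_2\le1/(LT)$. If $k\le k_T$, also require $|\mu_j^\circ-\langle\theta_a,x_j^\dagger\rangle|\le1/T$ for all $j$.

Consider any pair of candidates containing $\gamma^\circ$, and call its nodes $z_0,\dots,z_D$. The interpolation remainder satisfies
$$|q_{\tilde x_t}(m_t)-f_{\tilde x_t}(m_t)|\le\frac{\omega^{D+1}}{(D+1)!}\prod_{i=0}^D|m_t-z_i|.$$

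If $k\le k_T$, then on every round $m_t$ is within $1/T$ of some node. Since $(\omega W)^D/D!\le\lambda^D\le\sqrt T$, the remainder is at most $\omega/\sqrt T\le\sqrt D\,T^{1/7-1/2}$.

If $k>k_T$, the remainder is at most $\big(e\omega W/(D+1)\big)^{D+1}\le2^{-D-1}$ for any $m_t\in[0,1]$.

In both cases, for large $T$, the remainder is at most $\Delta/16$, and also $\omega/T\le\Delta/16$.

**Step 3: counting.** On infected rounds, Step 2 gives $q_{\tilde x_t}(m_t)\in[-\Delta/16,\,1+\Delta/16]$. On honest rounds, $q_{x_t}(m_t)$ is within $\Delta/8$ of $f_{x_t}(\langle\theta^\circ,x_t\rangle)$. This last value is $0$ for a pair $(\gamma^\circ,\gamma')$, and it is $\mathbf 1\{|\langle\theta-\theta^\circ,x_t\rangle|\ge\tau\}$ for a pair $(\gamma,\gamma^\circ)$. Hence
$$\bar Z_a(\gamma^\circ,\gamma')\le\varepsilon+\frac\Delta8,\qquad\bar Z_a(\gamma,\gamma^\circ)\ge(1-\varepsilon)P\big(|\langle\theta-\theta^\circ,x\rangle|\ge\tau\big)-\frac\Delta8.$$
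The selected candidate $\hat\gamma$ satisfies $Z_a(\hat\gamma,\gamma^\circ)\le\max_{\gamma'}Z_a(\gamma^\circ,\gamma')$. Therefore
$$(1-\varepsilon)P\big(|\langle\hat\theta_a-\theta^\circ,x\rangle|\ge\tau\big)\le\varepsilon+\frac\Delta2<(1-\varepsilon)p.$$
Assumption 2 now forces $\kappa\,\mathbb E_P|\langle\hat\theta_a-\theta^\circ,x\rangle|<\tau$. So $\mathbb E_P|\langle\hat\theta_a-\theta_a,x\rangle|\le\tau/\kappa+1/T$.

**Step 4: regret.** The greedy arm loses at most $\sum_a|\langle\hat\theta_a-\theta_a,x\rangle|$ at context $x$. Thus
$$R_T\le Kn+\frac{KT\tau}\kappa+K+1\le C\Big(\Lambda\lambda^{2D}+\frac T{\lambda\sqrt D}\Big).$$
This also holds trivially if $Kn>T$.

If $k\le k_T$, the two terms are equal, $2D+1=4k+3$, and $(\Lambda\sqrt D)^{1/(4k+3)}\le C(\log T)^{1/(4k+3)}$. This gives the first upper bound.

If $k>k_T$, then $k_T\le D\le k_T+1$. The second term is at most $2T/k_T$. The first is negligible, because $\lambda^{2D}=(D/4)^D\le k_T^{k_T+1}\le k_T\sqrt T$. ∎

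### A.4 Proof of Theorem 1: lower bounds

First let $k\le k_T$.

**Weights.** Put $t_j=\sin\frac{(2j-1)\pi}{4k-2}$ for $1\le j\le k$. Then $\frac1{2k}\le t_1<\dots<t_k=1$. Define
$$\Pi_j(u)=\frac u{t_j}\prod_{i\ne j}\frac{u^2-t_i^2}{t_j^2-t_i^2}.$$
Every odd polynomial $f$ of degree at most $2k-1$ equals $\sum_jf(t_j)\Pi_j$. For $y\in[0,1]$, the numbers $w_j(y)=(-1)^{j-1}\Pi_j(yt_1)$ are nonnegative, and every such $f$ satisfies
$$f(yt_1)+\sum_jw_j(y)\,f\big((-1)^jt_j\big)=0.\tag{2}$$
The odd polynomial $f(u)=\sin((2k-1)\arcsin u)$ has $f(t_j)=(-1)^{j-1}$. Substituting it in (2) and using convexity of $\arcsin$ on $[0,1]$, we get
$$w(y):=\sum_jw_j(y)=\sin\big((2k-1)\arcsin(yt_1)\big)\le\min\{1,\pi y/2\}.$$
At $y=1$ we have $w_1=1$, and all other weights vanish.

**Instances.** Fix $0<\alpha_0\le\min\{\frac\varepsilon2,\frac14\}$ with $(1-\alpha_0)(1-7\kappa)\ge p$. Let $Y=1$ with probability $\alpha_0$, and let $Y$ be uniform on $[0,\alpha_0]$ otherwise. Padding with zeros if $d>3$, take
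$$x=(1,\,Yt_1,\,1-Y),\qquad x^\dagger_j=(1,\,(-1)^jt_j,\,0),$$
$$\theta_1^\pm=(\tfrac12,\pm M,0),\qquad\theta_a=(\tfrac12,0,\tfrac12)\quad(a\ge2),$$
where $M=\frac12\min\{1,\sigma\}\sqrt k\,T^{-1/(4k+3)}$. Since $k\le k_T$, we have $M\le\frac12\min\{1,\sigma\}$. Assumption 1 holds.

To check Assumption 2, write $\langle v,x\rangle=v_0+v_1Y/\alpha_0$. Its mean absolute value is at most $|v_0|+\frac32|v_1|$. Condition on $Y\ne1$, so that $Y/\alpha_0$ is uniform on $[0,1]$.

- If $|v_0|\ge2|v_1|$, then $|\langle v,x\rangle|\ge|v_0|/2\ge\kappa\,\mathbb E_P|\langle v,x\rangle|$.
- Otherwise $\kappa\,\mathbb E_P|\langle v,x\rangle|\le\frac72\kappa|v_1|$, and $|\langle v,x\rangle|$ falls below this with conditional probability at most $7\kappa$.

So the small-ball probability is at least $(1-\alpha_0)(1-7\kappa)\ge p$.

**Information.** Use the blending attack with weights $w_j$ in both environments. It is admissible because $\bar w\le\alpha_0+\pi\alpha_0/4\le\varepsilon$.

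Given the displayed $y$, let $U$ be the second coordinate of the true context. Arm 1 has mean $\frac12\pm MU$. The other arms have the same reward law in both environments.

At $y=1$, $U$ is uniform on $\{\pm t_1\}$, so arm 1 carries no information either. At $y\le\alpha_0$, (2) shows that the odd moments of $U$ vanish up to order $2k-1$. So $MU$ and $-MU$ are centered and have equal moments up to order $2k$. By Lemma 3 with $D=2k+1$, each pull of arm 1 at such a context contributes a divergence of at most
$$18\Big(\frac{eM^2}{\sigma^2D}\Big)^D\le I:=18\,T^{-1+\frac1{4k+3}}.$$

**Regret.** Let $N$ be the expected number of these pulls in environment $+$. Each is made on an honest visitor with conditional probability at least $\frac12$. It then costs at least $\frac{1-y}2-Myt_1\ge\frac14$. Hence $R_T^+\ge N/8$, and we are done if $N>1/(2I)$.

Otherwise (1) holds in every round. An honest visitor with $y=1$ arrives with probability at least $\alpha_0/2$, independently of the past. For that visitor, arm 1 is better than the others by $Mt_1$ in environment $+$, and worse by $Mt_1$ in environment $-$. Thus
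$$R_T^++R_T^-\ge\frac{\alpha_0TMt_1}4\ge c\,\frac{T^{1-1/(4k+3)}}{\sqrt k}.$$

Finally, if $k>k_T$, use only $k_T$ infected users. Maximality of $k_T$ gives
$$T^{1/(4k_T+3)}\le(k_T+1)^{\frac12+\frac2{4k_T+3}}\le2\sqrt{k_T}.$$
So the bound above is at least $cT/k_T$. ∎

### A.5 Proof of Corollary 1

Constants here may depend on $k$ and $s$.

Suppose that $s\ge D=2k+1$. If a visit yields $N$ clicks, then $\binom Nj/\binom sj\in[0,1]$ is unbiased for $m_t^j$ for every $j\le D$. Use these estimates to define $q^\sharp$. For $\omega\ge1$, the coefficients of $q_x$ are $O(\omega^D)$, so we may take $B=O(\omega^D)$. The rest of App. A.3 applies with $\ell=k$ and $\tau=(\log T/T)^{1/(4k+3)}$. The interpolation remainder is $O(\omega^{D+1}/T)=o(1)$, and the regret is $O(T\tau)$.

For the lower bounds, use the instances of App. A.4 with $M\le\frac14$. Given $U$, each outcome of arm 1 has a probability that is a polynomial of degree at most $s$ in $\pm MU$. This probability is at least $4^{-s}$. After averaging over $U$, the two environments differ by $O(M^{2k+1})$, so the divergence per informative pull is $O(M^{4k+2})$. Take $M=\frac14T^{-1/(4k+3)}$ and conclude as before.

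If $s\le2k$, the divergence is zero. Taking $M=\frac14$ gives linear regret. ∎

### A.6 Proof of Theorem 2: upper bound

Let $\|f\|_1$ be the sum of the absolute coefficients of a polynomial $f$. This norm is submultiplicative. Define the linear functional
$$\bar E_{e,a}[f]=\frac1{n_e}\sum_{t\in\text{epoch }e}\mathbb E_{t-1}\big[\mathbf 1\{a_t=a\}f(m_t,\tilde x_t)\big].$$
Apply Lemmas 1 and 2 to each monomial, arm and completed epoch. With probability at least $1-1/T$,
$$|\widehat E_{e,a}[f]-\bar E_{e,a}[f]|\le\beta_e\|f\|_1$$
for all $f$ in the domain of $\widehat E_{e,a}$. We work on this event. Note that $\|F_{\theta,\mu}\|_1\le H$ for every candidate.

**Step 1: the truth survives.** Fix $a$, let $\mu_j^*=\langle\theta_a,x^\dagger_j\rangle$, and let $\mu^\circ$ be its rounding to the grid. For any test monomial $g$, the product $F_{\theta_a,\mu^\circ}\,g$ vanishes on honest pulls of $a$. On infected pulls its absolute value is at most $(1+SL)L^D/T\le H\beta_e$. Hence $(\theta_a,\mu^\circ)$ passes every test.

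**Step 2: survivors are accurate.** Let $\pi_0=\min\{\frac1K,\frac1{2\rho}\}$. Suppose that in epoch $e$, the event $\mathcal E$ that an honest visitor receives arm $a$ has probability at least $\pi_0$. Let $(\theta,\mu)$ survive this epoch, with $\theta\ne\theta_a$. By linearity,
$$|\bar E_{e,a}[F_{\theta,\mu}\,g]|\le3H\beta_e\|g\|_1\tag{3}$$
for all $g$ of degree at most $k$ in $m$ and $D$ in $x$.

Put $v=(\theta_a-\theta)/\|\theta_a-\theta\|_2$ and choose
$$h(x)=\langle v,x\rangle\,Q_\mu(\langle\theta_a,x\rangle)\,Q_{\mu^*}(\langle\theta_a,x\rangle),\qquad g(m,x)=Q_{\mu^*}(m)\,h(x).$$
This $g$ has admissible degrees, and $\|g\|_1\le2^kd(1+dS)^{2k}$. On infected pulls of $a$, $g$ vanishes, whatever context is displayed. On honest pulls, $F_{\theta,\mu}\,g=\|\theta_a-\theta\|_2\,h(x)^2$.

The function $h$ is a product of $D$ factors. By Assumption 3, each factor $X$ satisfies $P(|X|\le u\mid\mathcal E)\le\rho u/\pi_0$ for all $u>0$. Given $\mathcal E$, the variable $\rho|X|/\pi_0$ therefore stochastically dominates a uniform variable on $[0,1]$. Hence $\mathbb E[\log|X|\mid\mathcal E]\ge\log\frac{\pi_0}{e\rho}$. Summing over the factors and applying Jensen's inequality,
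$$\bar E_{e,a}[F_{\theta,\mu}\,g]\ge(1-\varepsilon)\,\pi_0\Big(\frac{\pi_0}{e\rho}\Big)^{2D}\|\theta_a-\theta\|_2.$$
Combine this with (3) and $B^2\Lambda\le C^kk^{2k}\log T$. We obtain
$$\|\theta-\theta_a\|_2\le\delta_e:=\frac\Gamma{\sqrt{n_e}},\qquad\Gamma^2=C^kk^{2k}\log T.$$
Every factor entering $C$ is polynomial in the parameters listed in the theorem.

**Step 3: regret.** Take $n_0=\lceil(4KL\rho^3\Gamma)^2\rceil$, so that $2L\delta_0\le1/(2K\rho^3)$. Step 2 applies to all arms in epoch $0$. From then on, all survivors are $\delta_0$-accurate, and the greedy arm is suboptimal by at most $2L\delta_0<1/\rho$. The uniformly suboptimal arms are thus never again pulled for honest users.

Assumption 3 gives $P(|\langle\theta_a-\theta_{a'},x\rangle|\le u)\le\rho^2u$ for $a\ne a'$. So in every later epoch, each remaining arm is given to an honest visitor with probability at least
$$\frac1\rho-K\rho^2\cdot2L\delta_0\ge\frac1{2\rho}.$$
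Step 2 therefore applies to these arms in every completed epoch.

In epoch $e+1$, a mistake on an honest visitor costs at most $2L\delta_e$ and has probability at most $K^2\rho^2\cdot2L\delta_e$. Consequently
$$R_T\le1+n_0+4K^2\rho^2L^2\sum_en_{e+1}\delta_e^2.\tag{4}$$
Each summand equals $2\Gamma^2$, and there are $O(\log T)$ of them. ∎

**Genericity of Assumption 3.** Let $x=(1,z)$, where $z$ is bounded and has a bounded density. Then the one-dimensional marginals of $z$ have uniformly bounded densities.

For a unit vector $v=(v_0,v')$, either $\|v'\|_2\ge1/(4L)$ and $\langle v,x\rangle$ has a uniformly bounded density, or $|\langle v,x\rangle|\ge\frac12$. This gives item 1. Item 2 holds when every arm has a nonzero slope.

Item 3 holds when the parameters are distinct and $\min_{x\in\operatorname{supp}P}\max_{a'\ne a}\langle\theta_{a'}-\theta_a,x\rangle\ne0$ for every $a$. With the other coordinates fixed, the last condition excludes one value of the intercept of arm $a$.

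### A.7 Proof of Theorem 2: lower bound

Let $x=(1,z_1,z_2)$ with $z$ uniform on $[-\frac14,\frac14]^2$. For $0<\delta\le\frac18$, take
$$\theta_1^\pm=(\tfrac12\pm\delta,\tfrac12,0),\qquad\theta_2=(\tfrac12,0,\tfrac12).\tag{5}$$
Each arm is optimal with probability at least $\frac18$. Assumptions 1 and 3 hold with an absolute constant $\rho$.

The event $|z_1-z_2|\le\delta$ has probability at least $2\delta$. On it, the two environments have different best arms, with gaps at least $\delta/2$. Suppose that visitors are honest with probability at least $\frac12$ and that (1) holds for the first $n$ rounds. Then
$$R_T^++R_T^-\ge n\delta^2/4.\tag{6}$$

Let $\nu_j=\frac34+\frac j{8k}$ for $1\le j\le2k$, and let $\Pi_j$ now denote the Lagrange basis for these nodes. On $[0,\frac34]$, the polynomial $\Pi_j$ has sign $(-1)^{j-1}$ and decreasing absolute value. On that interval,
$$\sum_j|\Pi_j'|\le\sum_j\frac{(2k-1)(8k)^{2k-1}}{(j-1)!\,(2k-j)!}=(2k-1)\frac{(16k)^{2k-1}}{(2k-1)!}\le e^{17k}.$$

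Set $\delta=\varepsilon e^{-17k}$, $u=\frac12+\frac{z_1}2$ and $w_j(x)=|\Pi_j(u+\delta)-\Pi_j(u-\delta)|$. The difference inside the absolute value has sign $(-1)^j$. So every polynomial $f$ of degree at most $2k-1$ satisfies
$$f(u+\delta)+\sum_{j\text{ odd}}w_j(x)f(\nu_j)=f(u-\delta)+\sum_{j\text{ even}}w_j(x)f(\nu_j).\tag{7}$$
Taking $f=1$ shows that the odd and even weights have the same sum $w(x)$. Moreover $w(x)\le\delta e^{17k}=\varepsilon$.

In environment $+$, infect the $k$ users $(1,\,2\nu_j-1-2\delta,\,0)$ with $j$ odd. In environment $-$, infect the $k$ users $(1,\,2\nu_j-1+2\delta,\,0)$ with $j$ even. In both cases, user $j$ has mean $\nu_j$ on arm 1 and $\frac12$ on arm 2.

Use the blending attack with these weights. The displayed contexts and the rewards of arm 2 have the same law in both environments. By (7), given the displayed context, the two laws of $m_t$ under arm 1 have equal moments up to order $2k-1$. Center them at their common mean and apply Lemma 3 with $M=1$ and $D=2k$. The divergence per round is at most
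$$I=\frac{4e^{3/(2\sigma^2)}}{\sigma^{4k}(2k)!}\le C^kk^{-2k}.$$
Thus (1) holds for the first $n=\min\{T,\lceil1/(2I)\rceil\}$ rounds. Inequality (6) completes the proof. ∎

### A.8 Proof of Proposition 2

Use the instances (5) with $\delta=\min\{\varepsilon\sigma,\frac18\}$. Let $\varphi_\pm$ be the honest reward densities of arm 1 at a given context. Their total variation distance $w$ does not depend on the context, and $w\le\delta/\sigma\le\varepsilon$.

The attacker sets $\varepsilon_t=w/(1+w)$ and displays samples from $P$. On arm 2, it reports a reward from the honest law of the displayed context. On arm 1 in environment $\pm$, it reports a reward with density $(\varphi_\mp-\varphi_\pm)_+/w$.

The observed reward density of arm 1 is then $\max\{\varphi_+,\varphi_-\}/(1+w)$ in both environments. So (1) holds in every round, and (6) applies with $n=T$. ∎

### A.9 Proof of Theorem 3

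Fix an integer $J$ with $J+1>6k/\zeta$, and put $\vartheta=1-\frac{3k}{J+1}$. Constants in this proof may depend on $k$ and $J$. Fix an arm $a$, and define $\mu^*$, $\pi_0$, $\mathcal E$ and $\bar E_{e,a}$ as in App. A.6.

**The learner.** Write $\partial=\partial/\partial m$. For $\xi=(\xi_2,\dots,\xi_{J+1})$, define the operator
$$\mathcal S_\xi=\mathrm{Id}+\sum_{j=2}^{J+1}\frac{\xi_j}{j!}\,\partial^j$$
on polynomials of degree at most $J+1$ in $m$. It is invertible because $\partial$ is nilpotent. Let $\xi^*$ be the vector of noise moments of arm $a$. Then $(\mathcal S_{\xi^*}f)(m)=\mathbb Ef(m+\eta)$. By subgaussianity, $\xi^*$ lies in a known bounded box.

Modify Algorithm 2 as follows. Take $n_0=\lceil\log^2T\rceil$ and $\beta_e=\sqrt{\log T/n_e}$. Define $\widehat E_{e,a}[m^jx^\alpha]$ by clipped means of the raw quantities $\mathbf 1\{a_t=a\}\,r_t^j\,\tilde x_t^\alpha$, for $j\le J+1$ and $|\alpha|\le J+2$. Apply Lemma 2 with $B=O(1)$ and $\Lambda=O(\log T)$. With probability at least $1-1/T$, for all epochs, arms and $f$,
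$$\big|\widehat E_{e,a}[f]-\bar E_{e,a}[\mathcal S_{\xi^*}f]\big|\le C\beta_e\|f\|_1.$$

A candidate is now a triple $(\theta,\mu,\xi)$, with $\xi$ on a grid of mesh $1/T$ in the box. It survives if
$$\big|\widehat E_{e,a}[\mathcal S_\xi^{-1}(F_{\theta,\mu}\,g)]\big|\le C_1\beta_e$$
for all monomials $g$ of degree at most $J-k$ in $m$ and $J+1$ in $x$. For each of the polynomially many pairs $(\mu,\xi)$, these constraints are linear in $\theta$.

The corresponding expectation is zero for $(\theta_a,\mu^*,\xi^*)$. Rounding $(\mu^*,\xi^*)$ to the grid changes it by $O(1/T)$. So the rounded truth survives if the constant $C_1$ is large enough.

**Step 1: removing the infected rounds.** Let $(\theta,\mu,\xi)$ survive an epoch in which $\mathcal E$ has probability at least $\pi_0$. Write $\mathcal S_{\xi^*}\mathcal S_\xi^{-1}=\phi(\partial)$. The polynomial $\phi$ has bounded coefficients, with $\phi(0)=1$ and $\phi'(0)=0$. For all $g$ of admissible degrees,
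$$\big|\bar E_{e,a}[\phi(\partial)(F_{\theta,\mu}\,g)]\big|\le C\beta_e\|g\|_1.\tag{8}$$

The operator $\Psi=\phi'(\partial)\phi(\partial)^{-1}$ is bounded and strictly lowers degrees. Take $g=G(m)h(x)$, and put $A=\phi(\partial)(Q_\mu G)$. Leibniz's rule gives
$$\phi(\partial)(F_{\theta,\mu}\,g)=\big[(m-\langle\theta,x\rangle)A(m)+(\Psi A)(m)\big]\,h(x).\tag{9}$$

As $G$ ranges over polynomials of degree at most $J-k$, the polynomial $A$ ranges over a subspace of codimension $k$ in the polynomials of degree at most $J$. Also $\|G\|_1\le C\|A\|_1$, since $\phi(\partial)^{-1}$ and division by the monic polynomial $Q_\mu$ are bounded maps.

Impose the further conditions $A(\mu_j^*)=(\Psi A)(\mu_j^*)=0$ for all $j$. This leaves a subspace $V$ of codimension at most $3k$. For $A\in V$, expression (9) vanishes on every infected pull of $a$. On honest pulls, its bracket equals
$$N_A(z)=\langle\theta_a-\theta,x\rangle A(u)+(\Psi A)(u),\qquad u=\langle\theta_a,x\rangle.$$
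This is a polynomial in $z$ of degree at most $J+1$.

**Step 2: the polynomial $N_A$ is small.** Consider polynomials $N$ of degree at most $J+1$ with $\|N\|_1=1$. The volume of $\{\|z\|_2\le L:|N(z)|\le s\}$ tends to $0$ as $s\to0$, uniformly in $N$. This follows from compactness and the fact that a nonzero polynomial vanishes only on a null set.

Since $z$ has a bounded density, we can fix $s>0$ such that these sets have probability at most $\pi_0/2$. Then $\mathbb E_P[\mathbf 1_{\mathcal E}N^2]\ge\frac12\pi_0s^2\|N\|_1^2$ for every $N$ of degree at most $J+1$. Choosing $h=N_A$ in (8) gives
$$\|N_A\|_1\le C\beta_e\|A\|_1\qquad\text{for all }A\in V.\tag{10}$$

**Step 3: the parameter error is small.** By item 2 of Assumption 3, the slope of arm $a$ has norm at least $1/(\rho L)$. Let $z_\perp$ be orthonormal coordinates of $z$ orthogonal to this slope. The affine change of variables $z\mapsto(u,z_\perp)$ and its inverse have bounded coefficients. Write
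$$\langle\theta_a-\theta,x\rangle=v_0+v_1u+\langle v_\perp,z_\perp\rangle.$$
Since $V\ne\{0\}$, comparing coefficients in (10) gives
$$\|v_\perp\|_2\le C\beta_e,\qquad\|(v_1u+v_0+\Psi)A\|_1\le C\beta_e\|A\|_1\quad(A\in V).$$

We use the following fact. Suppose that a $(J+1)\times(J+1)$ matrix with bounded entries has norm $O(\beta)$, with $\beta\le1$, on a subspace of codimension at most $3k$. Then all but $3k$ of its singular values are $O(\beta)$, so its determinant is $O(\beta^{J+1-3k})$.

Apply this first to the map $A\mapsto(v_1u+v_0+\Psi)A$, with the constant coefficient of the output deleted. In the monomial bases, this map is triangular with every diagonal entry equal to $v_1$. Hence $|v_1|\le C\beta_e^\vartheta$.

It follows that $v_0+\Psi$ has norm $O(\beta_e^\vartheta)$ on $V$. This map is triangular with every diagonal entry equal to $v_0$. Hence $|v_0|\le C\beta_e^{\vartheta^2}$. Altogether,
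$$\|\theta-\theta_a\|_2\le\delta_e:=C\beta_e^{\vartheta^2}.$$

**Step 4: regret.** Since $\beta_0\le(\log T)^{-1/2}$, we have $2L\delta_0\le1/(2K\rho^3)$ for large $T$. The argument leading to (4) then applies unchanged and gives
$$R_T\le C\,T^{1-\vartheta^2}\log^2T.$$
Finally, $1-\vartheta^2\le6k/(J+1)<\zeta$, so $R_T=O(T^\zeta)$. ∎
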